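# Matching Optimistic Bounds for Adversarial Contrastive Learning with Tuple-Blind Attacks and Fixed Block Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing generalization bounds for adversarial contrastive learning (ACL) let the attacker see the positive and negative samples. They depend polylogarithmically on the size $M$ of a cover of the perturbation set, and reach the rate $1/n$ at zero training error. We ask how far they extend to the unsupervised risk originally defined for ACL, whose attacker sees only the anchor and the latent classes.

Suppose the loss is bounded, the attack reduces to $M$ perturbations, and each of $n$ tuples contains an anchor and $b$ further samples from each of its classes. Suppose also that one of at most $2^H$ encoders has risk at most $L$. We prove that the minimax risk of selecting an encoder, at constant confidence, is

$$\min\Big\{1,\ \min_{1\le j\le b}\Big[(ML^j)^{\frac{2}{j(j+1)}}+(H/n)^{1/j}\Big]\Big\}$$

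up to a factor $\mathcal O(b^3)$, for every number of negatives. With one positive, a full factor $M$ is therefore unavoidable. With more positives, a new objective attains the rate, whereas block averaging does not. We also show that exponential dependence on the dimension is necessary, even for choosing between two linear encoders under $\ell_\infty$ attacks.

## 1 Introduction

ACL learns robust representations from unlabeled tuples by perturbing the anchor of each tuple. Its theory involves two population risks, both defined by Zou and Liu (2023).

In their *adversarial unsupervised risk* $\mathcal L$, the attacker commits to a perturbation before the positive and negative samples are drawn. We call this attacker *tuple-blind*. In their *surrogate risk* $\widetilde{\mathcal E}\ge\mathcal L$, the attacker sees those samples. For convex losses, both risks control the robust risk of the downstream mean classifier. The first does so more tightly, but only the second has a direct empirical counterpart.

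Wen et al. (2024) argue that surrogates can overestimate the adversarial risk, and set out to analyze the original risk. By covering the perturbation ball with $M$ points, they obtain bounds polylogarithmic in $M$ and in the number $k$ of negatives. They also obtain an optimistic bound of order $1/n$. However, their risk takes the maximum inside every expectation, so it coincides with $\widetilde{\mathcal E}$. This leaves open what optimistic guarantee is possible for $\mathcal L$.

We answer this question for every fixed block size $b$. Define

$$\Phi_b(L,M,h):=\min\Big\{1,\ \min_{1\le j\le b}\big[(ML^j)^{\frac{2}{j(j+1)}}+h^{1/j}\big]\Big\}.\tag{1}$$

Our contributions are as follows.

- We introduce an objective that counts how many perturbations remain harmful against successive samples. For bounded losses, attacks that reduce to $M$ perturbations, and finite classes, its minimizer has risk $\mathcal O(\Phi_b)$. It needs no knowledge of the optimal risk.
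- We prove a lower bound $\Omega(\Phi_b/b^3)$ for all learners that select from a worst-case class. It holds for the hinge and squared hinge losses and all $k$, $M\ge2$, $L$, $H$ and $n$. In particular, all the exponents in (1) are optimal.
- We extend the upper bound to linear models and neural networks. Under $\ell_\infty$ attacks in dimension $d$, we construct two linear encoders with risks at most $C_bke^{-c_bd}$ and at least $1$. No amount of data reveals which is which.

For example, let $L=1/M$. With one positive, every learner has constant worst-case risk. With two positives, the minimax risk is of order $\min\{1,M^{-1/3}+\sqrt{H/n}\}$. No larger fixed number of positives improves this order.

| Reference | Risk | Analysis tool | Result |
|---|---|---|---|
| Zou and Liu (2023) | $\widetilde{\mathcal E}$ | Rademacher complexity | gap $\mathcal O(k/\sqrt n)$ |
| Ghanooni et al. (2024) | $\widetilde{\mathcal E}$ | Lipschitz continuity | gap logarithmic in $k$ |
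| Wen et al. (2024) | $\widetilde{\mathcal E}$ | Covering, localization | $\widetilde{\mathcal O}(1/n)$ at zero training error |
| Section 4.1 | $\mathcal L$ | Survival counts | risk $\mathcal O(\Phi_b)$ |
| Section 4.2 | $\mathcal L$ | Secret sharing, moment matching | risk $\Omega(\Phi_b/b^3)$ |

Table 1: Guarantees for ACL.

## 2 Related Work

**Adversarial Contrastive Learning.** The latent class model and its block version are due to Arora et al. (2019). Zou and Liu (2023) adapt both to adversarial training. Ghanooni et al. (2024) and Wen et al. (2024) reduce the dependence on $k$. The latter build on the perturbation covers of Mustafa et al. (2022) and the optimistic rates of Srebro et al. (2010). None of these guarantees compares the learner with the best value of $\mathcal L$.

**Learning from Grouped Samples.** The risk $\mathcal L$ is a nested expectation. For Lipschitz outer functions, averaging $b$ inner samples leaves a bias $\mathcal O(b^{-1/2})$ [Hu et al., 2020]. For populations of Bernoulli parameters, Tian et al. (2017) obtain the optimal additive error $\Theta(1/b)$ when $n$ is large. Such errors are constant for fixed $b$, so they do not describe the small-risk regime studied here.

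Our lower bound uses three classical ideas: priors with matching moments [Lepski et al., 1999; Cai and Low, 2011], polynomial secret sharing [Shamir, 1979], and Assouad's method [Tsybakov, 2009]. Fooling a test that sees few shares is also the theme of bounded indistinguishability [Bogdanov et al., 2016]. The new step is to use a different sharing threshold for each order of the moment expansion.

## 3 Adversarial Contrastive Learning

Write $[m]=\{1,\dots,m\}$ and $\mathcal B_r(\varepsilon)=\{\theta:\|\theta\|_r\le\varepsilon\}$, with $\varepsilon>0$. The constant $c>0$ is absolute, and $c_b,C_b>0$ depend only on $b$. All maps are assumed measurable.

A *model* consists of a distribution $\rho$ over latent classes and, for each class, a distribution on $\mathcal X\subseteq\mathbb R^d$. A tuple is generated in two stages.

1. Draw classes $c_0,\dots,c_k$ independently from $\rho$ and an anchor $x\sim\mathcal D_{c_0}$. Call $\mathsf C=(c_0,\dots,c_k,x)$ the *context*.
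2. Draw $b$ independent *rounds* $z_1,\dots,z_b$. Each is a vector $(x^+,x_1^-,\dots,x_k^-)\sim\mathcal D_{c_0}\times\dots\times\mathcal D_{c_k}$.

The learner sees $n$ independent tuples, without their classes. The case $b=1$ is the setting of Wen et al. (2024).

For an encoder $f:\mathbb R^d\to\mathbb R^{d'}$ and a loss $\ell:\mathbb R^k\to\mathbb R_+$, let

$$\ell_f(x,\theta,z)=\ell\big(\{f(x+\theta)^T(f(x^+)-f(x_j^-))\}_{j=1}^k\big).$$

The two risks are

$$\mathcal L(f)=\mathbb E\sup_{\theta\in\mathcal B_r(\varepsilon)}\mathbb E[\ell_f(x,\theta,z_1)\mid\mathsf C],\qquad \widetilde{\mathcal E}(f)=\mathbb E\sup_{\theta\in\mathcal B_r(\varepsilon)}\ell_f(x,\theta,z_1).$$

For a class $\mathcal F$, put $\mathcal L^*=\inf_{f\in\mathcal F}\mathcal L(f)$.

Replacing $f(x^+)$ and each $f(x_j^-)$ by their class means gives the robust risk $\mathcal L^{\rm mean}(f)$ of the mean classifier. For convex $\ell$, Jensen's inequality gives $\mathcal L^{\rm mean}\le\mathcal L$.

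Our lower bounds use the hinge loss $\ell(\tau)=\max\{0,1-\min_j\tau_j\}$ or its square. The square satisfies the self-bounding assumption of Wen et al. (2024) with constant $2$.

**Assumption 1.** *The losses $\ell_f$ take values in $[0,B]$. For each $f\in\mathcal F$ and $x\in\mathcal X$, there are known perturbations $\theta_1,\dots,\theta_M\in\mathcal B_r(\varepsilon)$ with the following property. Every $\theta\in\mathcal B_r(\varepsilon)$ admits a probability vector $\lambda$ such that*

$$\ell_f(x,\theta,z)\le\sum_{m=1}^M\lambda_m\ell_f(x,\theta_m,z)+\mu\quad\text{for all }z\in\mathcal X^{k+1}.$$

The cover used by Wen et al. (2024) satisfies this with their $M=M_\mu$. For linear encoders and convex losses, the vertices of the ball give $\mu=0$, with $M=2d$ for $r=1$ and $M=2^d$ for $r=\infty$.

## 4 Theoretical Analysis for ACL

Section 4.1 gives the upper bound and Section 4.2 the lower bound. All proofs are in the Supplementary Material.

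### 4.1 The Optimistic Generalization Bound

A tuple-blind attacker needs a single perturbation that harms many rounds. We therefore track the perturbations that survive successive rounds.

**Definition 1** (Survival loss). Draw $U_1,\dots,U_b$ independently and uniformly from $[0,1]$, and set

$$S_i=\{m\in[M]:\ell_f(x,\theta_m,z_i)>BU_i\},\qquad N_0=M,\qquad N_i=|S_1\cap\dots\cap S_i|.$$

For $j\in[b]$ and $\gamma\in(0,1]$, let $t_i=M^{-1/j}\gamma^{(j+1)/2-i}$ and

$$V_{j,\gamma}(f)=\sum_{i=1}^j(2\gamma)^{1-i}\,\mathbf 1\{N_i\ge1,\ N_i\ge t_iN_{i-1}\}.$$

The mean of this loss bounds the risk from both sides.

**Lemma 1.** *Under Assumption 1, we have $0\le V_{j,\gamma}(f)\le2\gamma^{1-j}$ and*

$$\frac{\mathcal L(f)-\mu}{B}-2\gamma\ \le\ \mathbb EV_{j,\gamma}(f)\ \le\ 2M^{1/j}\gamma^{(1-j)/2}\,\frac{\mathcal L(f)}{B}.$$

Let $\widehat V_{j,\gamma}$ be the average over the $n$ tuples, with fresh variables $U_i$ for each tuple. Given $H\ge1$, let $\Gamma$ consist of the pairs $(j,\gamma)$ with $j\in[b]$ and $\gamma=2^a(H/n)^{1/j}\le1$ for an integer $a\ge1$. With $\min\emptyset=\infty$, define

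$$\mathcal U_n(f)=B\min\Big\{1,\ \min_{(j,\gamma)\in\Gamma}\big[6\gamma+2\widehat V_{j,\gamma}(f)\big]\Big\}.$$

**Theorem 1.** *Let $\mathcal F$ be finite and satisfy Assumption 1. Let $\delta\in(0,1)$ and $H=\log(e|\mathcal F|/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\mathcal L(f)-\mu\ \le\ \mathcal U_n(f)\ \le\ 36B\,\Phi_b\big(\mathcal L(f)/B,\,M,\,H/n\big).$$

*On this event, a minimizer $\hat f$ of $\mathcal U_n$ satisfies*

$$\mathcal L(\hat f)\le\mu+36B\,\Phi_b(\mathcal L^*/B,M,H/n).$$

**Remark 1.** For $j=1$, the quantity $B\,\mathbb EV_{1,\gamma}$ is the risk $\widetilde{\mathcal E}$ restricted to the $M$ perturbations. The corresponding term $ML+H/n$ in (1) is what an optimistic bound for $\widetilde{\mathcal E}$ yields through $\mathcal L\le\widetilde{\mathcal E}\le M\mathcal L+\mu$. That term is vacuous once $L\ge1/M$. For large $n$, Theorem 1 remains informative up to $L$ of order $M^{-1/b}$.

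### 4.2 The Minimax Lower Bound

For a distribution $P$ on subsets of $[M]$, let $p(P)=\max_mP(m\in S)$. For a prior $\pi$ on such distributions, let $\pi^{(b)}=\int P^{\otimes b}\,d\pi(P)$. The next lemma is the main construction.

**Lemma 2.** *For all integers $b,M\ge1$, all $L\in(0,1]$ and all $h\ge0$, there are priors $\pi_0,\pi_1$ with*

$$\mathbb E_{\pi_0}p\le\frac L{15},\qquad\mathbb E_{\pi_1}p\ge\frac{\Phi_b(L,M,h)}{256b^3},\qquad\mathrm{TV}\big(\pi_0^{(b)},\pi_1^{(b)}\big)\le\frac h{30}.$$

Two obstacles arise in transferring the lemma to ACL. The anchor is an additional sample from its class, and the negatives supply $nk$ additional blocks. The next theorem shows that neither helps in the worst case.

**Theorem 2.** *Let $\ell$ be the hinge or squared hinge loss. Fix integers $b,k,n,H,d\ge1$ and $M\ge2$, a level $L\in(0,1]$, and any attack ball $\mathcal B_r(\varepsilon)$. There are a finite input space and a class $\mathcal F$ of at most $2^H$ bounded Lipschitz encoders such that:*

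1. *Assumption 1 holds with this $M$, with $\mu=0$ and with $B=36$.*
2. *For every possibly randomized learner with output $\hat f\in\mathcal F$, some model has $\mathcal L^*\le L$ and, with probability at least $1/3$,*

$$\mathcal L(\hat f)\ge\frac c{b^3}\,\Phi_b(L,M,H/n).$$

*For the hinge loss, the same lower bound holds for $\mathcal L^{\rm mean}(\hat f)$.*

**Remark 2.** Theorem 1 with $\delta=1/4$ matches Theorem 2 up to $\mathcal O(b^3)$. For $b=1$, the minimax risk is $\Theta(\min\{1,ML+H/n\})$. Thus the objective of Wen et al. (2024) cannot be improved in order under their sampling scheme. Measured against $\mathcal L^*$, however, its dependence on $M$ is linear.

**Remark 3.** Theorem 2 also limits generalization bounds. Suppose a statistic $U$ satisfies $\mathcal L\le U$ on $\mathcal F$ with probability $1-\delta$ under every model. Apply the theorem to the minimizer of $U$. Then, under some model, an encoder of risk at most $L$ receives a bound $U\ge c\Phi_b/b^3$ with probability at least $1/3-\delta$.

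The usual way to use a block is to average inside the supremum. One averages either the $b$ losses or, as in Zou and Liu (2023), the $b$ features. Neither choice attains (1).

**Proposition 1.** *Take the hinge loss, $k=1$, $M\ge2$ and $L\in(0,1]$. There are two encoders satisfying Assumption 1 with $\mu=0$, and a model with $\mathcal L^*\le L$, such that the population minimizer of either block-averaged risk has*

$$\mathcal L\ge\min\{1,(M-1)L\}/(20b).$$

At $L=1/M$ and fixed $b\ge2$, this is a constant. Theorem 1 gives $\mathcal O(M^{-1/3})$ for large $n$.

## 5 Explicit Bounds for Hypothesis Classes

In Theorems 3 and 5, $\mathcal X$ is bounded. On the attainable scores, $\ell$ is $\xi$-Lipschitz for $\|\cdot\|_\infty$ and bounded by $B$. The learner minimizes $\mathcal U_n$ over a finite net of the class.

### 5.1 Linear Hypothesis Class

Let $\mathcal F=\{x\mapsto Wx:W\in\mathbb R^{d'\times d},\ \|W\|_{2,p}\le R\}$, where $\|W\|_{2,p}$ is the $\ell_p$ norm of the Euclidean column norms. Put $X=\sup_{x,\theta}\|x+\theta\|_{p^*}$, where $1/p+1/p^*=1$.

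**Theorem 3.** *Let $\ell$ be convex. Set $M=2d$ if $r=1$ and $M=2^d$ if $r=\infty$, and let*

$$H=\log(e/\delta)+dd'\log(1+8\xi R^2X^2nM/B).$$

*With probability at least $1-\delta$, we have $\mathcal L(\hat f)\le108B\,\Phi_b(\mathcal L^*/B,M,H/n)$.*

For $r=\infty$ and fixed $b$, this is informative only when $\mathcal L^*$ is exponentially small in $d$. The next result shows that such a requirement is necessary for selecting or certifying linear encoders.

**Theorem 4.** *Let $r=\infty$ and $d\ge3$, and let $\ell$ be the hinge or squared hinge loss. There are linear encoders $f_0,f_1$, with features and losses bounded by $C_b$ on all perturbed inputs, and two models $v\in\{0,1\}$ such that*

$$\mathcal L_v(f_v)\le C_bke^{-c_bd},\qquad\mathcal L_v(f_{1-v})\ge1.$$

*For every $n$, the two models induce the same distribution on the sample.*

**Remark 4.** The encoders in Theorem 2 have feature norms of order $\sqrt M$. Theorem 4 shows that the obstruction persists when feature norms are bounded independently of the dimension.

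### 5.2 Multi-layer Neural Network

Let $\mathcal F$ consist of the maps $x\mapsto W_D\sigma(\cdots\sigma(W_1x))$ with $\|W_l\|_F\le B_l$ and $N_w$ weights in total. Here $\sigma$ acts elementwise, is $1$-Lipschitz, and has $\sigma(0)=0$. Put

$$R=\prod_lB_l,\qquad X=\sup_{x,\theta}\|x+\theta\|_2,\qquad\eta=2R^2X\max\{1,d^{1/2-1/r}\}.$$

**Theorem 5.** *For $\mu>0$, let $M=\lfloor(1+2\xi\eta\varepsilon/\mu)^d\rfloor$ and*

$$H=\log(e/\delta)+N_w\log(1+8\xi DR^2X^2nM/B).$$

*With probability at least $1-\delta$, we have $\mathcal L(\hat f)\le\mu+108B\,\Phi_b(\mathcal L^*/B,M,H/n)$.*

**Remark 5.** ReLU networks represent linear maps through $x=\sigma(x)-\sigma(-x)$. The example of Theorem 4 therefore also lies in this class when the widths and norm bounds are large enough.

## 6 Conclusions

For fixed block size, we determined the optimal optimistic guarantee for ACL against tuple-blind attacks. Using $j$ rounds gives the term $(ML^j)^{2/(j(j+1))}$ at the statistical price $(H/n)^{1/j}$, and the best choice of $j$ is minimax optimal.

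Three questions remain. Our bounds differ by a factor $\mathcal O(b^3)$. The lower bounds concern certification and selection within a given class, and do not cover learners that leave the class. Finally, the survival loss enumerates $M$ perturbations, and we do not know an efficient substitute.

## Supplementary Material

### A. Proof of Lemma 1

The range of $V_{j,\gamma}$ follows from $\gamma\le1$ and $\sum_i2^{1-i}\le2$.

Given $\mathsf C$, the sets $S_i$ are i.i.d. Let $p=\max_m\Pr(m\in S_1\mid\mathsf C)$, attained at $m^*$. Since $B\Pr(m\in S_1\mid\mathsf C)=\mathbb E[\ell_f(x,\theta_m,z_1)\mid\mathsf C]$, Assumption 1 gives

$$B\,\mathbb Ep\le\mathcal L(f)\le B\,\mathbb Ep+\mu.\tag{2}$$

Let $A_i=\{N_i\ge1,\ N_i\ge t_iN_{i-1}\}$. This event depends only on $S_1,\dots,S_i$.

*Lower inequality.* If $N_j\ge1$, then $\prod_{i\le j}N_i/N_{i-1}\ge1/M=\prod_{i\le j}t_i$, so some $A_i$ occurs. Therefore

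$$\{m^*\in S_1\cap\dots\cap S_j\}\subseteq\bigcup_{i\le j}\big(A_i\cap\{m^*\in S_l\text{ for all }i<l\le j\}\big).$$

Independence yields $p^j\le\sum_{i\le j}\Pr(A_i\mid\mathsf C)\,p^{j-i}$. If $p>2\gamma$, dividing by $p^{j-1}$ gives $p\le\mathbb E[V_{j,\gamma}\mid\mathsf C]$. Hence $p\le2\gamma+\mathbb E[V_{j,\gamma}\mid\mathsf C]$ in every case. Take expectations and use (2).

*Upper inequality.* We have $\mathbb E[N_i\mid\mathsf C,S_1,\dots,S_{i-1}]\le pN_{i-1}$, and $A_i$ is impossible when $N_{i-1}=0$. Markov's inequality gives $\Pr(A_i)\le\mathbb Ep/t_i$. Moreover,

$$(2\gamma)^{1-i}/t_i=2^{1-i}M^{1/j}\gamma^{(1-j)/2}.$$

Sum over $i$ and use (2). ∎

### B. Proof of Theorem 1

For $Y\in[0,1]$, convexity gives $\mathbb Ee^{Y}\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. By Chernoff's method, with probability at least $1-2e^{-t}$, the mean $\widehat Y$ of $n$ independent copies satisfies

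$$\widehat Y\le2\mathbb EY+t/n,\qquad\mathbb EY\le2\widehat Y+2t/n.$$

Apply this to $Y=V_{j,\gamma}/(2\gamma^{1-j})$ with $t=n\gamma^j=2^{aj}H$. We obtain

$$\widehat V_{j,\gamma}\le2\mathbb EV_{j,\gamma}+2\gamma,\qquad\mathbb EV_{j,\gamma}\le2\widehat V_{j,\gamma}+4\gamma.\tag{3}$$

Since $2^{aj}\ge a+j$ and $H\ge1$, the total failure probability over $\mathcal F\times\Gamma$ is at most

$$2|\mathcal F|\sum_{a,j\ge1}e^{-(a+j)H}\le2|\mathcal F|e^{-H}\le\delta.$$

Assume (3) holds throughout. Lemma 1 and the bound $\mathcal L\le B$ give $\mathcal L(f)-\mu\le\mathcal U_n(f)$.

For the other direction, put $L=\mathcal L(f)/B$, and let $\phi_j$ be the $j$-th bracket in (1) with $h=H/n$. If $\phi_j>1/2$, then $\mathcal U_n(f)\le B\le36B\phi_j$. Otherwise $\Gamma$ contains a pair $(j,\gamma)$ with $\phi_j<\gamma\le2\phi_j$. For this pair $M^{1/j}L\le\gamma^{(j+1)/2}$, so

$$6\gamma+2\widehat V_{j,\gamma}\le10\gamma+8M^{1/j}\gamma^{(1-j)/2}L\le18\gamma\le36\phi_j.$$

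Minimize over $j$ and use $\mathcal U_n\le B$. The last claim follows by comparing $\hat f$ with a minimizer of $\mathcal L$. ∎

### C. Proof of Lemma 2

**Step 1: Extracting coefficients.** A. Markov's inequality states that a real polynomial $G$ of degree at most $b$ satisfies $\sup_{[0,1]}|G'|\le2b^2\sup_{[0,1]}|G|$. By iteration, its $j$-th coefficient has absolute value at most $(2b^2)^j\sup_{[0,1]}|G|$.

The Hahn–Banach and Riesz theorems then give signed measures $w_1,\dots,w_b$ on $[0,1]$ with

$$\int\beta^i\,dw_j(\beta)=\mathbf 1\{i=j\}\quad(0\le i\le b),\qquad\|w_j\|\le(2b^2)^j.\tag{4}$$

Here $\|w\|$ is the total mass of $|w|$. Each $w_j$ has signed mass zero.

**Step 2: Parameters.** Write $\Phi=\Phi_b(L,M,h)$ and $\gamma=\Phi/(4b)$. Let $J$ be the number of $j\in[b]$ with $\gamma^j>\max\{L,h\}$.

If $J\ge1$, choose powers of two

$$q_i\in[b/\gamma,\ 2b/\gamma)\quad(i<J),\qquad q_J\in[b\gamma^J/L,\ 2b\gamma^J/L).$$

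All of them exceed $b$. Since $h^{1/J}<\gamma\le\Phi/2$, definition (1) gives $ML^J\ge(\Phi/2)^{J(J+1)/2}$. Consequently,

$$\prod_{i=1}^Jq_i^{\,i}\le\Big(\frac{2b}\gamma\Big)^{J(J-1)/2}\Big(\frac{2b\gamma^J}L\Big)^J=\frac{(2b\gamma)^{J(J+1)/2}}{L^J}\le M.$$

Let $\Theta$ be the set of tuples $(\vartheta_1,\dots,\vartheta_J)$ in which $\vartheta_i\in\mathbb F_{q_i}[T]$ has degree less than $i$. By the last display, we may identify $\Theta$ with a subset of $[M]$. If $J=0$, then $\Theta$ is a single point.

**Step 3: One decoy for each order.** For a tuple $F$ of polynomials $F_i\in\mathbb F_{q_i}[T]$, let $Q_F$ be the law of

$$S=\{\vartheta\in\Theta:\vartheta_i(a_i)=F_i(a_i)\text{ for all }i\le J\},$$

where the points $a_i\in\mathbb F_{q_i}$ are independent and uniform.

Let $\Pi$ be the law of $Q_F$ for $F$ uniform on $\Theta$. Then $F\in S$ always, so $p(Q_F)=1$.

Define $\Pi_j$ in the same way, after adding $T^i$ to $F_i$ for every $i$ with $j\le i\le J$. In particular, $\Pi_j=\Pi$ for $j>J$.

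For $i\ge j$, a uniform polynomial of degree less than $i$ takes independent uniform values at any $j$ or fewer distinct points. Adding $T^i$ preserves this property. Hence

$$\Pi_j^{(j)}=\Pi^{(j)}.\tag{5}$$

A monic polynomial of degree $i$ agrees with any $\vartheta_i$ at no more than $i$ points. So for $j\le J$, every $Q$ in the support of $\Pi_j$ satisfies

$$p(Q)\le\prod_{i=j}^J\frac i{q_i}\le\gamma^{J-j}\cdot\frac L{\gamma^J}=\frac L{\gamma^j}.\tag{6}$$

Call $j\in[b]$ *kept* if $j\le J$ or $\gamma^j\le L$. The bound $p(Q)\le L/\gamma^j$ holds under $\Pi_j$ for every kept $j$. Every other $j$ satisfies $\gamma^j\le h$.

**Step 4: Combining the orders.** Let $P_{\beta,Q}=(1-\beta)\delta_\emptyset+\beta Q$, so that $p(P_{\beta,Q})=\beta\,p(Q)$. Expand

$$P_{\beta,Q}^{\otimes b}=\big(\delta_\emptyset+\beta(Q-\delta_\emptyset)\big)^{\otimes b}=\delta_\emptyset^{\otimes b}+\sum_{j=1}^b\beta^jG_j(Q).$$

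Each $G_j(Q)$ is a linear function of $Q^{\otimes j}$, because lower tensor powers of $Q$ are marginals of $Q^{\otimes j}$. By (5), $\mathbb E_\Pi G_j=\mathbb E_{\Pi_j}G_j$.

Put $\beta_0=\gamma/(32b^2)$. By (4),

$$\mathbb E_\Pi P_{\beta_0,Q}^{\otimes b}=\delta_\emptyset^{\otimes b}+\sum_{j=1}^b\beta_0^j\iint P_{\beta,Q}^{\otimes b}\,dw_j(\beta)\,d\Pi_j(Q),\tag{7}$$

and $\beta_0^j\|w_j\|\le(\gamma/16)^j$.

Let $w_j^\pm$ be the positive and negative parts of $w_j$, and set $\sigma^\pm=\sum_{j\text{ kept}}\beta_0^j\,w_j^\pm\otimes\Pi_j$. These two measures have a common mass $s\le1$. Define priors on $(\beta,Q)$, and hence on $P_{\beta,Q}$, by

$$\pi_0=\frac{\delta_0\otimes\Pi+\sigma^+}{1+s},\qquad\pi_1=\frac{\delta_{\beta_0}\otimes\Pi+\sigma^-}{1+s}.$$

The three claims now follow.

- By Step 3, $\mathbb E_{\pi_0}p\le\sum_{j\text{ kept}}(\gamma/16)^jL/\gamma^j\le L/15$.
- We have $\mathbb E_{\pi_1}p\ge\beta_0/2=\Phi/(256b^3)$.
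- By (7), only the orders that are not kept contribute to $\pi_1^{(b)}-\pi_0^{(b)}$. Its norm is at most $\sum_j16^{-j}h\le h/15$, and total variation is half this norm. ∎

### D. Proofs of Theorem 2 and Proposition 1

Put $h=H/n$ and $M'=M-1$. We claim that

$$\tfrac12\Phi_b(L,M,h)\le\Phi_b(L,M',h)\le\Phi_b(L,M',0)+\Phi_{b+1}(L,M',h).\tag{8}$$

The first inequality follows from $M'\ge M/2$. The second is immediate unless both terms on the right are below $1$ and the last is attained at $j=b+1$. In that case, $h^{1/j}\le h^{1/(b+1)}\le\Phi_{b+1}(L,M',h)$ for all $j\le b$. Taking the index $j$ that attains $\Phi_b(L,M',0)$ proves the claim.

We give one construction for each term on the right of (8). The theorem follows by using the construction for the larger term.

**Realizing the encoders.** Both constructions have finitely many inputs. At each input, an encoder is of one of two kinds.

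- A *rigid* input has a single feature vector on its whole perturbation ball.
- An *attackable* input has features $u(\lambda)$, where $u$ is affine on $\{\lambda\in\mathbb R_+^{M'}:\sum_m\lambda_m\le1\}$. Its clean feature is $u(0)$.

Place the inputs $3\varepsilon$ apart on the first coordinate axis, and let the encoder depend only on that coordinate. Within distance $\varepsilon$ of a rigid input, let it be constant. Within distance $\varepsilon$ of an attackable input, let it trace a polygonal path through $u(0),u(e_1),\dots,u(e_{M'})$, with value $u(0)$ at the input. Interpolate linearly between these intervals and extend by constants.

The encoder is bounded and Lipschitz. Both losses are convex in the anchor feature. Hence Assumption 1 holds with $\mu=0$, and every supremum over $\theta$ below is attained at one of the $M$ vertices. All scores $f(x+\theta)^Tf(x')$ will lie in $[0,5]$, so $B=36$ is valid.

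Each class has an independent uniform *identity* $\iota\in[K]$, where $K\ge72k/L$. A *collision* occurs when a negative class has the anchor's identity. Collisions have probability at most $L/72$, so they contribute at most $L/2$ to any risk. Write $\lambda(S)=\sum_{m\in S}\lambda_m$.

**Construction A: the term $\Phi_b(L,M',0)$.** Take $\pi_0,\pi_1$ from Lemma 2 with parameters $(b,M',L,0)$, so that $\pi_0^{(b)}=\pi_1^{(b)}$.

The inputs are $(\iota,s,\star)$ and $(\iota,s,S)$, with $s\in\{0,1\}$ and $S\subseteq[M']$. For $w\in\{0,1\}$, define $f_w$ as follows.

- The input $(\iota,s,S)$ is rigid, with feature $e_\iota\otimes(1,\mathbf 1_S/\sqrt M)$.
- The input $(\iota,s,\star)$ has feature $e_\iota\otimes(1,-\sqrt M\lambda)$. It is attackable if $s=w$, and rigid with $\lambda=0$ otherwise.

In model $v\in\{0,1\}$, a class has a uniform side $s$. Put $(\pi,\pi')=(\pi_0,\pi_1)$ if $s=v$, and $(\pi,\pi')=(\pi_1,\pi_0)$ otherwise. Let $\kappa=(1+2^{-b-1})^{-1}\ge4/5$.

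- With probability $\kappa$, the class is *active*. It draws $P\sim\pi$ once. Each sample is $(\iota,s,\star)$ with probability $1/2$, and otherwise $(\iota,s,S)$ with $S\sim P$.
- With probability $1-\kappa=\kappa2^{-b-1}$, the class draws $P\sim\pi'$ once. Each sample is $(\iota,s,S)$ with $S\sim P$.

Fix $(\iota,s)$ and consider $b+1$ samples from one class. A pattern containing a star reveals at most $b$ sets, whose law is the same under $\pi$ and $\pi'$. The pattern without stars has measure

$$\kappa2^{-b-1}\big(\pi^{(b+1)}+\pi'^{(b+1)}\big),$$

which is symmetric in $\pi$ and $\pi'$. The training sample consists of independent blocks of $b$ or $b+1$ points, so its law does not depend on $v$.

Without a collision, all negative scores vanish. A rigid anchor has positive score at least $1$, and so has zero loss. An attackable anchor has hinge loss $\lambda(S^+)$, where $S^+$ is the set carried by the positive and $S^+=\emptyset$ for a star. Its conditional risk is $p(P)/2$ for both losses. For the hinge loss, the mean classifier has the same conditional risk.

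Hence $\mathcal L_v(f_v)\le L/15+L/2\le L$. For $f_{1-v}$, multiply the probabilities of the side $s=1-v$, an active class, a star anchor and no collision:

$$\mathcal L_v(f_{1-v})\ge\frac12\cdot\frac45\cdot\frac12\cdot\frac12\cdot\frac{\mathbb E_{\pi_1}p}2\ge\frac{\Phi_b(L,M',0)}{5120b^3}.$$

Under one of the two models, the learner returns $f_{1-v}$ with probability at least $1/2$.

**Construction B: the term $\Phi_{b+1}(L,M',h)$.** Take $\pi_0,\pi_1$ from Lemma 2 with parameters $(b+1,M',L,h)$.

The inputs are $(\iota,\star)$ and $(\iota,a,s,S)$, with $a\in[H]$ and $s\in\{0,1\}$. For $w\in\{0,1\}^H$, define $f_w$ as follows.

- The input $(\iota,\star)$ is attackable, with feature $(e_\iota,\sqrt M\lambda)$.
- The input $(\iota,a,s,S)$ is rigid, with feature $(2e_\iota,\ \mathbf 1\{s=w_a\}\mathbf 1_S/\sqrt M)$.

In model $v\in\{0,1\}^H$, a class is *plain* with probability $1-1/(2k)$, and then always emits $(\iota,\star)$. Otherwise it has a uniform label $(a,s)$. It draws $P\sim\pi_0$ if $s=v_a$ and $P\sim\pi_1$ if not, and emits $(\iota,a,s,S)$ with $S\sim P$. Call such a class *visible* to $f_w$ if $s=w_a$.

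Suppose there is no collision. An anchor that is not plain has margin at least $3$ and zero loss. A plain anchor has hinge loss $\max_j\lambda(S_j)$, where $j$ ranges over the visible negatives and the empty maximum is $0$. For both losses, its conditional risk lies between $\max_jp(P_j)$ and $\sum_jp(P_j)$. For the hinge loss, the mean classifier has conditional risk $\max_jp(P_j)$.

The expected number of visible negatives is $1/4$. When $w=v$, all of them use $\pi_0$, so $\mathcal L_v(f_v)\le L/60+L/2\le L$.

Now let $w$ and $v$ differ in a fraction $\Delta$ of their coordinates. Each negative class is visible and uses $\pi_1$ with probability $\Delta/(4k)$. At least one does so with probability at least $1-e^{-\Delta/4}\ge\Delta/5$. Independently, the anchor is plain and free of collisions with probability at least $1/4$. Using the first such negative gives

$$\mathcal L_v(f_w)\ge\frac\Delta{20}\,\mathbb E_{\pi_1}p.\tag{9}$$

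Flipping one bit of $v$ changes the law of a block by at most $\frac1{2kH}\cdot\frac h{30}$ in total variation. There are $n(k+1)\le2nk$ blocks, so the law of the sample changes by at most $1/30$.

For uniform $v$, any learner therefore errs on each bit with probability at least $29/60$. Since $\Delta\le1$, it follows that $\Pr(\Delta\ge1/5)\ge1/3$, and this holds for some fixed $v$. By (9), on that event the risk is at least

$$\frac{\Phi_{b+1}(L,M',h)}{25600(b+1)^3}.$$

Together with (8), the two constructions prove Theorem 2. ∎

**Proof of Proposition 1.** Use the encoders of Construction A, and make every class active. Put $t=\min\{1,M'L\}$. On side $0$, let $S$ be a uniform singleton with probability $t$. On side $1$, let $S=[M']$ with probability $t/(2b)$. In all other cases, let $S=\emptyset$.

Without a collision, both block losses equal $\max_mb^{-1}\sum_{i\le b}\mathbf 1\{m\in S_i^+\}$ at an attackable anchor, and vanish at a rigid anchor. In the limit $K\to\infty$:

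- The risk $\mathcal L(f_0)$ is $t/(8M')\le L/8$, and the block risks of $f_0$ are at least $t/(8b)$.
- The risk $\mathcal L(f_1)$ and the block risks of $f_1$ all equal $t/(16b)$.

For large $K$, both block objectives select $f_1$, whose risk exceeds $t/(20b)$. ∎

### E. Proofs of Theorems 3 and 5

Suppose a finite set $\mathcal F_0\subseteq\mathcal F$ approximates every loss $\ell_f$ uniformly within $B/(nM)$. For $h\ge1/n$, definition (1) gives

$$\Phi_b(2L,M,h)\le2\Phi_b(L,M,h),\qquad\Phi_b\big(\tfrac2{nM},M,h\big)\le3\min\{1,h\}\le3\Phi_b(L,M,h).$$

Hence $\Phi_b(L+\frac1{nM},M,h)\le3\Phi_b(L,M,h)$. The proof of Theorem 1 applies to any $H\ge\log(e|\mathcal F_0|/\delta)$, and so yields the constant $108$. It remains to bound $|\mathcal F_0|$ and to check Assumption 1.

The unit ball of an $N$-dimensional normed space contains a $\zeta$-net of size at most $(1+2/\zeta)^N$.

*Linear encoders.* Features have norm at most $RX$. Changing $W$ by $\zeta R$ in norm changes features by at most $\zeta RX$, and losses by at most $4\xi\zeta R^2X^2$. Take $\zeta=B/(4\xi R^2X^2nM)$. Since $\ell_f$ is convex in $\theta$, the vertices of the ball satisfy Assumption 1 with $\mu=0$.

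*Networks.* Features again have norm at most $RX$. Changing each $W_l$ by $\zeta B_l$, one layer at a time, changes features by at most $D\zeta RX$. Take $\zeta=B/(4\xi DR^2X^2nM)$. The loss is $\xi\eta$-Lipschitz in $\theta$ for $\|\cdot\|_r$. A $\mu/(\xi\eta)$-net of the ball, which has at most $M$ points, therefore satisfies Assumption 1. ∎

### F. Proof of Theorem 4

By rescaling inputs and weights, assume $\varepsilon=1$. Let $a=1/(4000(b+1)^4)$. Take the measures (4) for degree $b+1$, and let $\sigma=\sum_ja^jw_j$, summed over even $j\in[2,b+1]$. Then $\sigma$ has signed mass zero and $\|\sigma\|\le8(b+1)^4a^2=a/500$.

The measures $\delta_0+\sigma^+$ and $\frac12(\delta_a+\delta_{-a})+\sigma^-$ have equal moments of orders $0,\dots,b+1$. Normalize them and multiply by an independent uniform sign. This gives symmetric laws $\nu_0,\nu_1$ on $[-1,1]$, with equal moments up to order $b+1$, such that

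$$\mathbb E_{\nu_0}|\zeta|\le a/500,\qquad\mathbb E_{\nu_1}|\zeta|\ge a/2.$$

Let $m=\lfloor d/3\rfloor$. In model $v$, a class consists of three independent vectors:

- a uniform identity $\iota\in\{\pm1\}^m$;
- a mean vector $\zeta^v\sim\nu_0^{\otimes m}$;
- a mean vector $\zeta^{1-v}\sim\nu_1^{\otimes m}$.

A sample is $x=(x^{\rm id},x^0,x^1)=(2\iota,\ y^0/2,\ y^1/2)$, padded with zeros. Here $y^0,y^1$ have independent $\pm1$ coordinates with means $\zeta^0,\zeta^1$. The law of $b+1$ samples depends on $\nu_0,\nu_1$ only through their first $b+1$ moments. It is therefore the same in both models.

Define $f_w(x)=m^{-1/2}(\sqrt2\,x^{\rm id},\ 8a^{-1/2}x^w)$. Its features and losses are bounded by $C_b$. Its margin against the $j$-th negative is

$$\frac4m(2\iota+\theta^{\rm id})^T(\iota-\iota_j)+\frac{32}{am}\,u^T(y^{w,+}-y_j^{w,-}),\qquad u=\frac{y^w}2+\theta^w.\tag{10}$$

*The case $w=1-v$.* The attacker takes $\theta^{\rm id}=0$ and $u=-\frac12\operatorname{sign}(\zeta^w)$, using the anchor's class. This choice is feasible and depends only on the context.

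The first term of (10) has mean $8$. The negative class is independent and symmetric, so the second term has mean $-(16/a)\mathbb E_{\nu_1}|\zeta|\le-8$. The expected margin is thus at most $0$, and Jensen's inequality gives $\mathcal L_v(f_{1-v})\ge1$.

*The case $w=v$.* By Hoeffding's inequality, outside an event of probability $\mathcal O(ke^{-ca^2m})$, the context has two properties:

- every $\iota_j$ differs from $\iota$ in at least $m/4$ coordinates;
- all $k+1$ classes satisfy $\|\zeta^v\|_1\le am/200$.

Fix such a context and any $\theta$. The first term of (10) is at least $2$. Since $\|u\|_\infty\le3/2$, each of the $k+1$ variables $\frac{32}{am}u^Ty$ has conditional mean at most $1/4$ in absolute value.

By Hoeffding's inequality again, all these variables lie in $[-1/2,1/2]$ except with conditional probability $\mathcal O(ke^{-ca^2m})$. When they do, every margin is at least $1$ and the loss vanishes. The probability bound does not depend on $\theta$, and the loss is at most $C_b$. Hence $\mathcal L_v(f_v)\le C_bke^{-c_bd}$. ∎
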